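# A Quasi-Polynomial Approximation Scheme for Robust Stereo Registration over a Bounded Disparity Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Three features of a robust registration energy stand in the way of global minimization: a data term with many modes, a redescending smoothness prior, and sub-pixel disparities. The Kernel Density Correlation (KDC) energy has all three. We show that, for rectified stereo with a planar neighborhood system, it can nevertheless be minimized to within a factor 1+ε. The data terms may be arbitrary nonnegative functions. The algorithm is deterministic, and it runs in quasi-polynomial time whenever the disparity range is at most a polylogarithmic multiple of the bandwidth of the prior. The guarantee is purely multiplicative on any finite set of disparities. Continuous disparities incur an extra additive error, which can be made inverse-polynomial. The result follows from a general theorem: a nonnegative planar energy on ordered labels has such a scheme whenever each pairwise term is within a polylogarithmic factor of a submodular one.

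## 1. Introduction

Stereo registration assigns a disparity to every pixel of a reference image. Singh, Arora and Ahuja [1] pose this task as the minimization of an energy with two robust terms. Their KDC data term discounts occlusions and clutter, and their redescending prior smooths small variations while tolerating depth discontinuities. They minimize this energy locally, by iteratively reweighted least squares. We ask how close an efficient algorithm can come to the *global* minimum.

Two classes of methods give guarantees for such energies. The first exploits the order of the labels. A convex prior, or more generally a submodular one, can be minimized exactly by a graph cut for any data term [2, 3]. Non-convex priors are handled with a loss. The factor is 2 for the Potts prior [4] and O(√M) for the truncated quadratic min(t², M) on integer labels [5, 6]. For a prior of bandwidth σ_d, the latter is the ratio of σ_d to the label spacing, so it diverges under sub-pixel refinement. Minimizing a convex majorant instead loses a factor O(1+Δ/σ_d), where Δ is the disparity range.

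The second class exploits planarity. Baker's technique [7] gives an approximation scheme for *maximizing* a nonnegative score [8]. Its error is a fraction of the total score, which may far exceed the minimum energy. For minimization, planarity alone does not help: planar energies with three labels are exp-APX-complete [9]. We know of no earlier approximation scheme for minimizing an energy with a smooth redescending prior and unrestricted data terms.

The present paper uses order and planarity together. Firstly, we prove a separator theorem for planar submodular energies. One can list quasi-polynomially many labeled balanced separators so that every labeling of low energy can be cheaply altered to agree with one of them. Secondly, we deduce a (1+ε)-approximation for nonnegative planar energies whose pairwise terms are within a factor C of submodular terms. For n pixels and m labels it takes time exp((C log(nm)/ε)^{O(1)}). Finally, we apply it to rectified KDC stereo, where C = O(1+Δ/σ_d). The algorithm is a complexity result and is not practical.

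Several ideas are borrowed. Guessing a cheap separator and recursing follows [10, 11]. Region growing is from [12], and playing flows against crossings follows [13]. The steps in which either answer to a question makes progress resemble the protocol of [14]. We also use online gradient descent [15] and the sampling method of [16].

Section 2 defines the energies and their graph representation. Section 3 presents two tools for confining the influence of a label. Section 4 gives the algorithm, and Section 5 its applications. The longer proofs are in the Appendix.

## 2. Registration as Near-Submodular Energy Minimization

Let G be a planar graph whose vertex set V consists of n pixels. A labeling is a map x: V → {1,…,m}. Its energy is

E(x) = Σ_p E_p(x_p) + Σ_{pq} E_pq(x_p, x_q),  (1)

where the second sum is over the edges of G and all terms are nonnegative and rational. Put N = nm and L = ⌈log₂N⌉. By adding edges with zero terms, we may assume that G is a triangulation.

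**Definition 2.1 (C-Monge energy).** A function f(i,j) is *Monge*, or submodular, if f(i,j) + f(i+1,j+1) ≤ f(i+1,j) + f(i,j+1) for all i, j. The energy (1) is *C-Monge* if there are Monge functions F_pq with E_pq ≤ F_pq ≤ C·E_pq.

Let F be the energy obtained by replacing each E_pq with F_pq. Let F_p(x) be the sum of the terms of F(x) that involve p. Thus Σ_p F_p(x) ≤ 2F(x).

Every nonnegative Monge function is a nonnegative combination of indicators of single rows, single columns, and corner blocks {x_p > i, x_q ≤ j} and {x_p ≤ i, x_q > j} [17]. The functions F_pq and these combinations can be found by linear programming. This yields the following form of the construction in [2, 3].

**Definition 2.2 (Label graph).** The label graph has a *node* (p,i) *over* each pixel p, for 0 ≤ i ≤ m. The node is *active* in x if x_p > i, and we identify x with its set of active nodes. There are three kinds of arcs:

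- a cost paid when x_p = i is the capacity of an arc (p,i−1) → (p,i);
- a cost paid when x_p > i and x_q ≤ j is the capacity of an arc (p,i) → (q,j);
- each *down arc* (p,i) → (p,i−1) has infinite capacity.

An arc is *cut* by x if its tail is active and its head is not. Let χ be the indicator of the cut arcs and c(a) the capacity of the arc a. Then F(x) = Σ c(a)χ(a). All sums over arcs omit the down arcs, and all length functions vanish on them. A walk is active if all its nodes are active.

Reversing the order of the labels reverses the arcs and exchanges active with inactive nodes. Every statement below therefore has a *mirror image*.

### 2.1. Computing with Advice

Fix a budget B > 0, an accuracy 0 < ξ ≤ 1/10, and an unknown labeling x with F(x) ≤ B. A quantity is *moderate* if it is bounded by a fixed polynomial in L and 1/ξ.

Our procedures do not see x. They read a moderate number of *advice* bits, which may depend on x, and run in time exponential in a moderate quantity. The algorithm tries all advice strings.

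We may assume that the moderate parameters chosen below are at most N, since otherwise all mⁿ ≤ 2^N labelings can be listed in the allowed time. We also truncate finite capacities at NB. Neither x nor the altered labeling that we construct cuts a truncated arc.

## 3. Confining the Influence of a Label

Changing one label may force changes far away, along walks of the label graph. Such walks can pass over one another, so the label graph is not planar. Our first tool separates a family of connected sets, unless its members cross frequently.

**Definition 3.1 (Links).** A *link* consists of two pixels, its *ends*, which may coincide, and a connected set of pixels containing them, its *support*. A *chain* is a sequence of links, each starting where the previous one ends. The *link distance* between two pixels is the least number of links in a chain joining them.

**Lemma 3.2.** Let π be a probability measure on V, let r ≥ 1 be an integer, and let 0 < γ ≤ 1/4. There is α ≥ (γ/(2rL))^{O(1)} such that, for any family 𝓛 of links, one can compute in time polynomial in |𝓛|, N, r and 1/γ either

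(a) three possibly empty *cores* in V, each of measure at most 1/2 and at mutual link distance greater than 2r, such that the ends of links outside the cores have measure at most γ; or

(b) a probability measure λ on 𝓛 under which the supports of two independent links meet with probability at least α.

If links of λ-measure at least α′ are deleted each time (b) occurs, then (a) occurs within (2rL/γ)^{O(1)} log(2|𝓛|)/α′ steps.

For 1 ≤ i ≤ r, *level i* is the set of pixels at link distance exactly i from the union of the cores. We use levels as follows. Let π be uniform on a set U, and let γ = 1/4. Suppose that, outside a set U₀, each pixel of U is an end of a link and each edge of G[U] joins the ends of a link. After U₀ and any one level are removed, each component of G[U] meets at most one core. It therefore has at most 3|U|/4 pixels.

The second tool rests on a simple fact: an active walk activates every node beneath it. If it passes over many short walks, then most of their endpoints are active. A few advice bits thus either reveal many active nodes, or certify that short active walks cannot travel far.

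**Lemma 3.3.** For each moderate κ ≥ 1 there is δ ≥ (2κL)^{−O(1)} such that the following holds whenever 1/θ is moderate. Let σ be a known probability measure on the nodes (p,i) with i < m, giving mass at least 1/5 to inactive nodes. Let ν be a measure on V, possibly unknown, of mass at most κB.

With advice, one can compute a set Z₀ of inactive nodes, a moderate number of disjoint *regions* R ⊂ V, and a set Z_R of nodes over each R. For some nonnegative arc lengths d and τ, they satisfy:

(i) Z₀ and the sets Z_R lie in the support of σ, contain no node (p,0), and have total σ-mass at least 1/20.

(ii) Σ c(a)d(a) ≤ 2B and Σ c(a)τ(a) ≤ 8LB.

(iii) For each region, ν(R) + δ⁻¹ Σ_{a with head over R} c(a)d(a) ≤ θB.

(iv) Every active walk Q that ends in Z_R and has d(Q) ≤ δ and τ(Q) ≤ κ lies entirely over R.

*Proof.* Both lemmas are proved in the Appendix. It will be important that δ does not depend on θ.

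## 4. Global Optimization Algorithm

A set Γ ⊂ V is *balanced* if every component of G − Γ has at most 3n/4 pixels. We construct a balanced set, and labels for it, in four steps.

1. Apply Lemma 3.3 and its mirror image O(L) times, until the nodes left uncertified on the two sides can be separated cheaply.
2. Choose a reference labeling b that separates them, and whose relevant cost is spread over many regions.
3. Break the set where x lies above b into light pieces. Do the same, separately, where x lies below b.
4. Find one balanced set that meets few pieces of either kind.

**Theorem 4.1.** Given a nonnegative planar energy F with Monge pairwise terms, B > 0 and 0 < ξ ≤ 1/10, one can compute in time exp((L/ξ)^{O(1)}) a list of pairs (Γ,b), with Γ balanced and b a labeling, that has the following property. For every x with F(x) ≤ B, there are a listed pair and a labeling x′ that agrees with b on Γ such that

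F(x′) − F(x) + Σ_{p: x′_p ≠ x_p} F_p(x) ≤ ξB.  (2)

*Proof.* See the Appendix.

Here and below, running times omit a factor polynomial in the bit length of the input.

**Theorem 4.2.** For a C-Monge energy on a planar graph and 0 < ε < 1, a labeling of energy at most (1+ε) min E can be computed deterministically in time exp((C log N/ε)^{O(1)}).

*Proof.* Instances with at most four pixels are solved directly. Otherwise compute min F by a graph cut. If it is zero, its minimizer is optimal for E. If not, put B = C·min F and compute the list of Theorem 4.1.

For each pair, fix the labels b on Γ and absorb the edges to Γ into unary terms. Each component of G − Γ then carries a C-Monge energy, which we minimize recursively. Return the best labeling found.

Let x minimize E. Then F(x) ≤ C·E(x) ≤ B and B ≤ C²E(x). Take x′ from Theorem 4.1. The terms of E that change are at most the corresponding terms of F(x′), and these sum to at most the left side of (2). Hence

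E(x′) ≤ E(x) + ξB ≤ (1+C²ξ)E(x).

The recursion has depth O(log n), so ξ = Θ(ε/(C² log n)), with a small constant, suffices. The number of calls is at most (n × list size)^{O(log n)}. ∎

## 5. Applications

### 5.1. Stereo Registration

Consider a rectified pair with n reference pixels and n_r target pixels. For a disparity t ∈ [0,Δ], the KDC score of pixel p is

s_p(t) = Σ_j exp(−‖I_l(p) − I_r(j)‖²/σ_I² − ‖p + (t,0) − j‖²/σ_s²).

Up to normalization, the energy of [1] on the four-neighbor lattice is

E(D) = Σ_p (a_p − s_p(D_p)) + α₀ Σ_{pq} (1 − exp(−(D_p − D_q)²/σ_d²)).  (3)

We allow any constants a_p ≥ max_t s_p(t). This includes the most demanding choice, for which every data term has minimum zero.

**Corollary 5.1.** On any set of m disparities in [0,Δ], the energy (3) can be minimized to within a factor 1+ε in time

exp(((1+Δ/σ_d) log(nm)/ε)^{O(1)}),

given its table of terms. For continuous disparities and any ι > 0, one obtains E(D) ≤ (1+ε) min E + ι within the same bound, with m = O(1 + Δn(n_r/σ_s + α₀/σ_d)/ι).

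*Proof.* Let H(t) = t² for |t| ≤ 1 and H(t) = 2|t| − 1 otherwise. For |t| ≤ Δ/σ_d,

1 − exp(−t²) ≤ H(t) ≤ (2 + 4Δ/σ_d)(1 − exp(−t²)).

A convex function of a difference of sorted labels is Monge, so Theorem 4.2 applies.

Each s_p is (n_r/σ_s)-Lipschitz, and the prior is (1/σ_d)-Lipschitz. Rounding to a grid of spacing h therefore changes E by at most hn(n_r/σ_s + 2α₀/σ_d). On this grid, compute the unary terms to additive accuracy O(ι/n) and the pairwise terms to relative accuracy O(ε). ∎

The first assertion uses only the nonnegativity of the data terms. It also holds for the truncated quadratic, Tukey and Geman–McClure priors, which are within constant factors of min(t²,1).

### 5.2. Other Labeling Problems

Theorem 4.2 permits arbitrary nonnegative edge weights, such as contrast-sensitive ones. Any nonnegative Monge term may be added without increasing C. An example is a steep one-sided penalty that enforces the ordering constraint of stereo.

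Neither hypothesis can simply be dropped, unless NP has quasi-polynomial algorithms. The three-label Potts energy is 2-Monge, and on general graphs it contains the APX-hard three-terminal cut problem [18]. General planar energies are inapproximable by [9].

## 6. Conclusions

We have shown that multimodal data terms, redescending priors and sub-pixel accuracy are compatible with near-optimal global minimization in quasi-polynomial time. The result requires ordered labels, a planar neighborhood system, and a disparity range at most polylogarithmic in units of the prior bandwidth. It does not cover two-dimensional displacements. We leave open whether polynomial time is possible, and whether the dependence on Δ/σ_d can be removed.

## Appendix

### Proof of Lemma 3.2

Put J = 2r⌈(4/γ) ln(2N/γ)⌉ and α = 1/(60J²). Balls are taken in link distance and are centered at ends of links.

Suppose every ball of radius J has measure at most 1/2. Ignore pixels of measure below γ/(2N). Pick a remaining end and grow a ball around it in steps of 2r, until the next step would multiply its remaining measure by at most 1+γ/2. This happens by radius J. Make the remaining pixels of the ball a core, discard those added by the next step, and repeat. The total loss is at most γ. Finally, merge two cores as long as their union has measure at most 1/2. At most three cores remain, which gives (a).

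Otherwise, take a ball of radius J and measure greater than 1/2. Let M(p,q) count the chains of 1 to 2J links from p to q. It is positive for all p, q in the ball. Draw p and q independently from π conditioned on the ball, then a uniform such chain, then a uniform link of that chain. Let λ be the law of this link. It is computable by counting walks.

Draw five pixels independently, and a chain for each of the ten pairs. Paths within the supports define a continuous map of K₅ to the plane. In any such map, two vertex-disjoint edges have intersecting images [19]. There are fifteen pairs of vertex-disjoint edges, so two independent chains meet with probability at least 1/15. This gives (b).

For the last assertion, use the potential Σ π(p)π(q) ln(1+M(p,q)), which is O(J log(2|𝓛|)). Destroying a fraction f of the chains from p to q lowers the logarithm by at least f/2. A deletion destroys the random chain with probability at least α′, so it lowers the potential by at least α′/8. ∎

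### Proof of Lemma 3.3

**Calibrated lengths.** Let 1/d₀ be N times the number of finite arcs, and put

𝒟 = {d : d₀ ≤ d(a) ≤ 1 on finite arcs, Σ c(a)d(a) ≤ 2B}.

Suppose that from each d ∈ 𝒟 we can compute a vector g(d) ≥ 0 with ⟨g(d),d⟩ ≤ 1. Then O(L) advice bits give a d ∈ 𝒟 with

⟨g(d),χ⟩ ≤ 2.  (4)

Indeed, χ′ = max(χ,d₀) lies in 𝒟, and ‖g(d)‖ ≤ 1/d₀. Repeatedly replace d by the Euclidean projection of d + d₀²g(d) onto 𝒟. Whenever (4) fails, ‖d − χ′‖² decreases by at least d₀². Rounding each iterate down to a fine inverse-polynomial grid retains half of this decrease. So (4) holds for one of the first N^{O(1)} iterates. The sequence does not depend on x, and the advice names the iterate.

**Reduction to one round.** We describe a round that takes a probability measure σ on the nodes (p,i) with 0 < i < m and has one of two outcomes:

(A) a measure σ′ ≤ σ of inverse-moderate mass, at most a tenth of which is on inactive nodes;

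(B) sets in the support of σ that satisfy (ii)–(iv) and have σ-mass at least 1/2.

This suffices. Remove the nodes (p,0) from the original measure. Run rounds on the normalized remainder, subtracting the rescaled σ′ after each outcome (A). At most 1/10 of inactive mass is ever subtracted, so the remainder keeps mass at least 1/10. Hence (B) occurs after a moderate number of rounds, and it gives (i).

**Parameters.** Put γ = 1/(20L), and let r be a sufficiently large constant multiple of κL. Take α from Lemma 3.2. Let T bound its number of steps for α′ = α/8 and N^{O(1)} links. Set

δ = α/(3200LT),  h = ⌈log₂(10(κ+2/δ)/θ)⌉.

By the convention of Section 2.1, h ≤ L.

**The tree.** Fix d ∈ 𝒟. Choose a d-shortest path P(u,w) for each pair of nodes joined by a path. These paths, including the one-node paths, and all single arcs are called *canonical*.

We build a tree of depth h, without reference to x. A tree vertex t has a region R_t and a set Z_t of *targets* over R_t. At the root these are V and the support of σ. Let σ_t be σ conditioned on Z_t.

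A link at t is a pair (P,v) in which P is canonical with both endpoints over R_t, v ∈ Z_t, and the concatenation of P with P(end of P, v) has d-length at most δ. This concatenation is the *route* of the link. The ends and support of the link are the projections of the endpoints and nodes of P. A path *covers* (P,v) if, over some pixel, it has a node at or above a node of P.

Apply Lemma 3.2 with π the projection of σ_t. When it returns λ, call a target v *overloaded* if its links have λ-mass greater than (T/γ)σ_t(v).

- If links with overloaded targets have mass at least α/4, *drop* those targets and delete their links.
- Otherwise, let β be the restriction of λ to the other links. Declare a canonical path *wide* if it covers links of β-mass at least α/8. Delete every link whose path is wide.

When two supports meet, one of the two paths covers the other link. In the second case, a λ-random path therefore covers β-mass at least α/2 − α/4 on average. So links of mass at least α/8 are deleted in either case. After at most T steps we obtain cores, and the dropped targets have σ_t-mass at most γ.

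Each core gives a child of t. Its targets are the undropped targets over the core, and its region consists of the pixels within link distance r of the core. The regions of the children are disjoint subsets of R_t. Omit children whose targets have σ-mass below 3^{−h}/20.

An undropped target is *silent* if its pixel is not an end of any surviving link. Its one-node path must then be wide. Each leaf at depth h has mass at most 2^{−h}. The targets that neither become silent nor reach such a leaf have mass at most 2γh + 1/10 ≤ 1/5.

**Choosing d.** Identify a walk with its vector of arc multiplicities. Sums over t below run over the vertices of depth less than h. Define

g₁ = Σ_t σ(Z_t) Σ_{β used at t} Σ_ℓ β(ℓ)·route(ℓ).

Then ⟨g₁,d⟩ ≤ LTδ.

For a node y, let W_t(y) be a shortest walk that starts at y and ends by traversing a path that is wide at t. Let s_t(y) be its length. Define

g₂ = Σ_t Σ_{a with head y over R_t} c(a)d(a)·W_t(y)/s_t(y),

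omitting terms with s_t(y) equal to 0 or ∞. Regions at equal depth are disjoint, so ⟨g₂,d⟩ ≤ 2LB. Applying (4) to g₁/(2LTδ) + g₂/(4LB), we obtain a d with

⟨g₁,χ⟩ ≤ 4LTδ,  ⟨g₂,χ⟩ ≤ 8LB.  (5)

Call t *spoiled* if Σ_β Σ_ℓ β(ℓ)χ(route(ℓ)) > α/80. By (5), the targets of spoiled vertices have total mass at most 1/10.

**Outcome (A).** Suppose some path P is active and is wide at an unspoiled t, on account of a measure β. The advice names t, β and P. Let σ′(v) be γσ(Z_t)/T times the β-mass of the links with target v that P covers.

The targets of β are not overloaded, so σ′ ≤ σ. The mass of σ′ is at least γσ(Z_t)α/(8T), which is inverse-moderate. Every covered link has an active node on its route. If its target is inactive, x cuts that route. Such links have β-mass at most α/80, out of a covered mass of at least α/8. This proves (A).

**Outcome (B).** Now suppose no wide path at an unspoiled vertex is active. The silent targets of unspoiled vertices are then inactive, and they form Z₀.

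As regions we keep the leaves at depth h that have no spoiled ancestor and satisfy (iii), together with their targets. The advice identifies them and the spoiled vertices. At most (κ+2/δ)/θ leaves violate (iii), and these carry mass at most 1/10. The total mass retained is at least 1 − 1/5 − 1/10 − 1/10 > 1/2.

For an arc a with active head y, put τ(a) = Σ d(a)/s_t(y). The sum is over the unspoiled t such that y is over R_t. Put τ(a) = 0 on other arcs. The walk W_t(y), when it exists, starts at an active node but is not active. So x cuts it, and in particular s_t(y) > 0. Thus Σ c(a)τ(a) ≤ ⟨g₂,χ⟩, and (5) gives (ii).

It remains to prove (iv). Let Q be as in (iv), ending at v. We descend the branch of the tree that contains v. Suppose Q lies over R_t. For nodes u before w on Q, the pair (P(u,w),v) is a link at t, and it survives unless P(u,w) is wide. The links given by single arcs of Q survive, because those arcs are active.

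Let u₀ be the start of Q. Let u_{i+1} be the first node w after u_i for which P(u_i,w) is wide, and suppose the sequence stops at u_j. The pixels of u_i and u_{i+1} are within link distance 2. So every pixel of Q is within link distance 2j+2 of the pixel of v.

Let ℓ_i be the d-length of Q from u_i to u_{i+1}. It is positive, since otherwise P(u_i,u_{i+1}) would consist of down arcs and be active. Hence d₀ ≤ ℓ_i ≤ 1. For i ≤ j−2, every node y on this stretch has s_t(y) ≤ ℓ_i + ℓ_{i+1}. Therefore

κ ≥ τ(Q) ≥ Σ_{i ≤ j−2} ℓ_i/(ℓ_i + ℓ_{i+1}).

The lengths ℓ_i cannot double more than log₂(1/d₀) = O(L) times in a row. So among any O(L) consecutive terms, one is at least 1/3. It follows that j = O(κL), and 2j+2 ≤ r by the choice of r. Hence Q lies over the region of the child containing v. This completes the induction. ∎

### Proof of Theorem 4.1

We prove (2) with O(ξ)B on the right, and then rescale ξ. Let k = O(L), k ≥ 2, be the bound on the number of iterations in Step 1. Put

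Ω = 8k/ξ,  κ = 20kLΩ/ξ,

and take δ from Lemma 3.3. Three more inverse-moderate parameters are fixed in this order: ζ in Step 4, μ in Step 3, and θ ≤ μ in Step 2. None depends on those that follow it.

**Step 1: Certifying nodes.** Initially H⁺ contains all nodes except the nodes (p,m), and H⁻ contains all nodes except the nodes (p,0).

We maintain a collection of functions y from nodes to [0,1], each non-increasing in i over every pixel. The *cost* of y on an arc a: u → w is c(a)·max(y(u) − y(w), 0). A pair (u,v) ∈ H⁺ × H⁻ is *open* if y(u) − y(v) < 1/4 for every y in the collection.

While open pairs exist, let σ⁺ and σ⁻ be the marginals of the uniform measure on them. The advice selects one of three cases.

- The measure σ⁺ gives mass at least 1/5 to inactive nodes. Apply Lemma 3.3, and remove Z₀ and the sets Z_R from H⁺. Here ν(p) is F_p(x) plus the costs of all earlier functions y on arcs incident to nodes over p. The new regions form a *positive class*.
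- The measure σ⁻ gives mass at least 1/5 to active nodes. Do the mirror image, which shrinks H⁻ and creates a *negative class*.
- Otherwise, find by linear programming a function y whose mean under σ⁺ exceeds its mean under σ⁻ by at least 3/5. Require its total cost to be at most B, and its cost on the arcs incident to each existing region to be at most θB. The indicator of x is feasible, by (iii). Add y to the collection.

The first two cases remove at least 1/20 of the open pairs, and the third at least 7/15. So the loop ends within k = O(L) iterations. Every y costs at most θB on the arcs incident to any one region, whether that region was created before or after y.

For class j, write d_j and τ_j for its lengths. Call a path *expensive* if its total τ_j-length, summed over j, exceeds κ/2, or if its length under χ + Σ_j d_j exceeds κ. By (ii), in any flow that respects the capacities Ωc, the expensive paths carry at most

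Ω(16kL + 2k + 1)B/κ ≤ ξB.  (6)

Any other path splits into at most K = O(κ/δ) *pieces*, separated by single arcs. Each piece is entirely active or entirely inactive, and has length at most δ/2 under Σ_j d_j.

A node *feeds* a region R of a positive class j if an active walk leads from it to Z_R with d_j-length at most δ/2 and τ_j-length at most κ/2. By (iv), the node is then over R. Feeding a negative region is the mirror image. We claim that

the nodes of a piece feed at most one region of each class.  (7)

Indeed, let w₁ precede w₂ on an active piece, and let them feed R₁ and R₂ in the same class. Apply (iv) to the walk from w₁ through w₂ to Z_{R₂}. It shows that w₁ is over R₂. Regions of a class are disjoint, so R₁ = R₂.

**Step 2: The reference labeling.** We maintain a set of *raised* regions, initially empty. Arcs incident to a raised region have capacity Ωc(a), and the others keep c(a). Let b be a minimum cut that contains H⁺ and avoids H⁻. It is a labeling.

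No pair is open. So the lengths 4Σ_y max(y(u) − y(w), 0) give every path from H⁺ to H⁻ length at least 1. As long as at most 1/(Ωθ) regions are raised, the maximum flow, and hence the value of b, is at most 8kB.

The *load* of a positive region is the original capacity of the arcs cut by b whose heads feed it. For a negative region, use tails. A region is *heavy* if its load exceeds μB. There are at most 8k²/μ heavy regions. Let S be the set of arcs cut by b that contribute to the load of a heavy region. If c(S) ≤ 5ξB, stop. Otherwise the advice names the heavy regions, and we raise them and recompute b.

To bound the number of iterations, note that the cut value never decreases. Split the iterations into at most 9k/ξ consecutive groups, in each of which it grows by at most ξB. Fix a maximum flow f from the first iteration of a group. It remains feasible throughout the group.

Consider an iteration of the group that does not stop. The raised arcs of S have original capacity at most 8kB/Ω = ξB. So the unraised arcs of S have capacity greater than 4ξB. The rest of the cut then has capacity less than the value of f minus 3ξB. Hence paths of f of total value greater than 3ξB use unraised arcs of S. By (6), those that are not expensive have value greater than 2ξB. Each of them has a node feeding a region that is raised for the first time in this iteration.

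By (7), a path that is not expensive can do this in at most kK iterations. Since f has value at most 8kB, a group has at most 4k²K/ξ such iterations. Thus O(k⁵K/(ξ²μ)) regions are ever raised. Choose θ ≤ μ small enough that this is below 1/(Ωθ).

**Step 3: Treating each sign separately.** Let X = x∖b. Place a *supply* on X as follows. The highest node of X over a pixel p receives F_p(x). Each arc outside S that is cut by b, and has its head in X, adds its capacity to that head. The total supply is at most 10kB.

The *price* of a set Y ⊂ X is its supply plus the capacity of the arcs from X∖Y to Y, including down arcs. A finite price forces Y to be closed upward in X. Define supplies and prices on X⁻ = b∖x by the mirror image.

If Y ⊂ X and Y⁻ ⊂ X⁻ have finite prices, then x′ = (x∖Y) ∪ Y⁻ is a labeling, and

left side of (2) ≤ price(Y) + price(Y⁻) + c(S).  (8)

To see this, note that a newly cut arc has its head in Y or its tail in Y⁻. In the first case its tail is either in X∖Y or in b, so the arc is counted in price(Y) or in c(S). The second case is the mirror image. For each altered pixel, F_p(x) is part of the supply of Y or of Y⁻.

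We now find a set A ⊂ V that receives little flow from the supply and leaves only light components. For a pixel p, consider the lowest node over p outside b. It is outside H⁺. If it belongs to a set Z_R of a positive class, give p the *tag* R. Every node of X over p then feeds R, through down arcs. Otherwise the node is inactive, X has no node over p, and p is untagged.

Let Φ(A) be the largest flow inside X from the supply to the nodes over A, using no expensive paths. We first show that

Φ(pixels with tag R) ≤ 4μB.  (9)

Let R belong to class j. A flow path of d_j-length at most δ/2 starts at a node that feeds R. The supply of such nodes is at most θB + μB, by (iii) and the definition of S. For any other path, take its longest suffix of d_j-length at most δ/2. All its nodes feed R. Together with the preceding arc, it gives d_j-length greater than δ/2 on arcs with heads over R. By (iii), such paths carry at most 2θB. This proves (9).

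Start with A the set of untagged pixels, so that Φ(A) = 0. While a component U of G − A has supply greater than ζB, the advice names it, and we split it as follows.

For every set of at most k tags, take the components of the subgraph of G[U] induced by pixels with those tags. Each pair of pixels in such a component is a link, with that component as its support. There are N^{O(k)} links. Apply Lemma 3.2 with π uniform on U, γ = 1/4 and a radius r₂. Links that meet share a tag, so some tag is used by links of λ-mass at least α/k. Delete those links, and add the pixels of U with that tag to A. After at most T₂ steps, with T₂ moderate, we obtain cores. Then add to A one level, named by the advice.

Stop each flow path at its first pixel in the new A. By (9), the deleted tags add at most 4T₂μB to Φ. A path that first meets the new A in the chosen level lies over U and avoids the deleted tags. By (7), it starts within link distance 2K of that level. For some level, the supply within this distance is at most (4K+1)·10kB/r₂.

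Each split shrinks components by a factor 3/4, and each generation has at most 10k/ζ components to split. So the number of splits is n₂ = O(kL/ζ). Take r₂ = ⌈n₂Kk/ξ⌉, which determines T₂, and then μ = ξ/(n₂T₂). At the end, Φ(A) = O(ξ)B.

By (6) and the max-flow min-cut theorem, there is a set Y of price O(ξ)B that contains all nodes of X over A. Call the components of G − A *positive cells*. Call the components of the set of pixels under X∖Y *positive objects*. The *weight* w of a set of pixels is the supply of X∖Y over it. Each object lies in a cell, and each cell weighs at most ζB.

To *discard* an object is to add its nodes to Y. No arc joins different objects, so this raises the price by at most the weight of the object.

The mirror image gives negative cells and objects, with their own weights. Objects of opposite signs are disjoint, since x > b on one and x < b on the other. By (8), it remains to find a balanced Γ such that the objects meeting Γ have total weight O(ξ)B. The cells are known to the algorithm, but the objects are not.

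**Step 4: A common separator.** Put r₃ = ⌈k/ξ⌉. Let T₃ bound the number of steps in Lemma 3.2 for r = r₃, γ = 1/4, α′ = α/2 and N^{O(1)} links. Set

η = (ξ/(k+T₃))²,  ζ = ξη/k.

*Filling holes.* We treat the two signs separately. If all objects of one sign weigh at most ξB in total, discard them and keep no cells of that sign.

Otherwise, for a cell U, call a component of G − U *large* if it weighs more than ηB, and *small* if not. Call U *regular* if G − U has at most two large components and its small components weigh at most 2ηB in total.

For distinct cells U and U′, let D be the component of G − U containing U′, and D′ the component of G − U′ containing U. The set V∖D is connected, contains U and avoids U′. Hence

D ∪ D′ = V.  (10)

Fix a root pixel. By (10), the components of the graphs G − U that avoid the root form a laminar family, as U ranges over the cells not containing the root. An irregular such cell is of one of two kinds. It may have two large components that avoid the root, which is a branching in this family. Or its small components that avoid the root may weigh more than ηB in total, and these unions are disjoint for different cells of this kind. Each kind occurs at most 10k/η times. We discard the objects in irregular cells, at a cost of O(kζ/η)B = O(ξ)B.

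*Fill* each regular cell by adding its small components. A filled cell is connected and weighs at most 3ηB. Its complement has at most two components. By (10), two filled cells are nested if D or D′ is small, and are disjoint and non-adjacent if both are large. From now on, the cells are the maximal filled cells. Let A⁺ and A⁻ be the complements of the unions of the positive and negative cells.

This filling requires only moderate advice. Take a spanning tree of G that is connected on every original cell, and list the pixels by first visit along its Euler tour. Every component of G − U is then a union of tour intervals that hang off U, and there may be many such intervals. We therefore describe the filling through the laminar family instead. Its large members are exactly those that contain one of its at most 10k/η minimal large members, which the advice names. The components containing the root that are small correspond to cells whose remaining side has weight at least the total minus ηB. These sides pairwise intersect, so they form a chain, and the advice names the innermost one. The advice also names the irregular cells and the large components for the cell containing the root, if there is one.

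*Blocks.* The *blocks* of a positive cell U are the components of U ∩ A⁻ and of U∖A⁻. Blocks of negative cells are defined using A⁺. We claim that the adjacency graph of the blocks of U has at most one cycle.

At most two faces of G[U] contain pixels outside U, and all its other faces are triangles. So the mod 2 cycle space of G[U] is generated by triangles and at most one further element. It maps onto the cycle space of the block graph, since blocks are connected. A triangle meets at most two blocks, and hence maps to zero. This proves the claim. In particular, two blocks of a cell are joined by at most two simple paths of blocks.

*Conflicts.* The *hull* of an object is the union of the blocks of its cell that it meets. Its *conflict* is the total weight of the objects whose hulls meet its hull. Objects of the same sign contribute at most 3ηB.

If hulls of opposite signs meet, then both objects meet a common component of G − A⁺ − A⁻. Call such objects *adjacent*. Independently in each cell, choose at most one object, taking O with probability w(O)/(3ηB). A component of G − A⁺ − A⁻ meets at most one chosen object of each sign. Adjacent chosen objects can therefore be joined by internally disjoint paths whose interiors avoid all chosen objects. Their adjacency graph is thus a minor of G, and has at most three times as many edges as vertices. Taking expectations,

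Σ_{adjacent pairs} w(O)w(O′) ≤ 9ηB Σ_O w(O) ≤ 180kηB².

By Markov's inequality, the objects with conflict greater than √η·B weigh O(k√η)B = O(ξ)B. Discard them.

*The separator.* For two pixels of a cell and a simple path of blocks between them, form a link whose support is the union of those blocks. Add every single pixel and every edge of G as a link. There are N^{O(1)} links.

Call a link *real* if it is a pixel, an edge, or is contained in the hull of a remaining object. The objects whose hulls meet a given real link weigh O(√η)B.

Apply Lemma 3.2 with π uniform on V, r = r₃ and γ = 1/4. Given λ, call a link *popular* if it meets links of λ-mass at least α/2. Popular links have mass at least α/2.

- If some popular link is real, the advice names it. Add its support to Γ and delete all links that meet it.
- Otherwise, delete all popular links.

After at most T₃ steps we obtain cores. Discard the objects whose hulls meet Γ, at a cost of O(T₃√η)B = O(ξ)B.

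Any two pixels of a remaining object are joined by a real link within its hull, and this link has survived. So each remaining object meets at most two levels. Some level therefore meets objects of weight at most 40kB/r₃ = O(ξ)B. The advice names it. Add it to Γ and discard those objects.

All pixel and edge links that avoid the added supports have survived, so Γ is balanced. No remaining object meets Γ, so x′ agrees with b on Γ. By (8), the left side of (2) is O(ξ)B.

All four steps use a moderate amount of advice. Running them on every advice string, with a time limit, and keeping the balanced outputs gives the required list. ∎
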